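# Near-Tight Utilization Bounds for Periodic Soft Real-Time Applications with Short-Term QoS Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft real-time application can lose some of its tasks, but usually not many in a row. We ask how many cores it takes to give each application its required fraction of timely completions in every run of consecutive tasks, and not only in the long run. Tasks are periodic with arbitrary known periods and offsets, deadlines equal periods, workloads are deterministic, and preemption and migration are free. Let $U^*(m,u)$ be the average load up to which such a schedule always exists on $m$ identical cores when task utilizations are at most $u=1-\sigma<1$. We prove that $m-U^*=O((u/\sigma)\ln^5(2m/u))$, whatever the number of applications, their periods and their requirements. For $m\ge(6\sigma)^{-2}$ this is tight up to the logarithmic factor. In particular, for fixed $u<1$, periodic tasks with firm window constraints have a utilization bound that tends to 100%. We also find exactly how much slack this takes: $U^*/m\to1$ if and only if $\ln(1/\sigma)=o(m)$. The schedules are constructed offline.

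**Keywords:** soft real-time applications, weakly-hard constraints, utilization bound, bounded deficits, task selection, efficiency ratio

## 1. Introduction

Baseband processing, video conferencing and feedback control all generate periodic tasks, and all survive an occasional missed deadline. A shared computing system can exploit this by dropping tasks. If user $i$ has utilization $u_i$ and needs a fraction $q_i$ of its tasks completed, then it needs only $q_iu_i$ cores on average.

Du and de Veciana [2016] showed that this saving can be realized in the long run. For deterministic workloads and different periods, their Largest Deficit First (LDF) policy with task selection supports any load $\sum_iq_iu_i$ below $m-\max_iu_i$ on $m$ cores. That policy selects users once per *super period*, the least common multiple of all periods. A user that is not selected loses every task of the super period, and there may be arbitrarily many. They point out that such bursts are undesirable, and they leave a fine-grained version of the policy as future work.

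This leads to three questions.

- Can every user receive its Quality of Service (QoS) on its own time scale?
- How many additional cores does that take?
- How does the answer depend on the tightness of the deadlines?

***Related Work.*** Utilization bounds originate with Liu and Layland [1973]. For hard periodic tasks with migration, the bound on $m$ cores is exactly $m$ [Horn 1974; Baruah et al. 1996].

The standard short-term requirement is that at least $a$ of any $k$ consecutive tasks complete [Hamdaoui and Ramanathan 1995]. We call this $(a,k)$-firm, since $m$ denotes the number of cores. Bernat et al. [2001] introduced more general weakly-hard constraints. Koren and Shasha [1995] showed that making optimal use of skips on one processor is NP-hard, and they gave schedulability tests. Ramanathan [1999] selects evenly spaced tasks, and Quan and Hu [2000] rotate these patterns to reduce interference.

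For packet streams, Mok and Wang [2001] showed that the scheduler of West and Poellabauer [2000] can fail at arbitrarily low load. Zhang et al. [2004] obtain high utilization by allowing late service. On multiple cores, Moyano et al. [2024] give a sufficient response-time test for a particular scheduler. We know of no earlier utilization bound for these constraints with arbitrary periods that approaches the number of cores.

The closest quantitative results concern windows scheduling. This is the case of a common period, tasks that fill the period, and $(1,k_i)$-firm constraints. There Bar-Noy and Ladner [2003] schedule load $U$ on $U+O(\ln U)$ cores. On one core the threshold is $5/6$ [Kawamura 2024], and deciding feasibility is NP-hard [Kleinberg and Mishra 2026]. With unequal lengths and no preemption, the number of cores needed can be arbitrarily larger than the load [Bar-Noy et al. 2012]. Our outer bound is a quantitative form of the same phenomenon.

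Our proofs use pessimistic estimators [Raghavan 1988] and effective bandwidths [Kelly 1991]. They also use the counting of fractional variables at a vertex [Lenstra et al. 1990], and rounding in logarithmically many rounds [Karmarkar and Karp 1982].

***Our Contributions.*** We work in the model of Du and de Veciana with deterministic workloads and different periods. We require that, for every $k$, any $k$ consecutive tasks of user $i$ include at least $\lfloor q_ik\rfloor$ completions. Let $U^*$ be the resulting utilization bound on $m$ cores when all $u_i\le u=1-\sigma<1$.

First, we prove that
$$
\frac{1}{200}\cdot\frac u\sigma\ \le\ m-U^*\ \le\ C\,\frac u\sigma\,\ln^5\frac{2m}{u}.
$$
Here $C$ is an absolute constant. The upper bound always holds, and the lower bound holds for $m\ge(6\sigma)^{-2}$. Thus, for fixed $u$, short-term guarantees cost only polylogarithmically many cores more than long-run guarantees.

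Second, we locate the threshold for very tight deadlines. If $\ln(1/\sigma)=O(m)$, then
$$
m\ln(m/U^*)-m+U^*=\ln(1/\sigma)+O(\ln m).
$$
The left side is the Poisson rate function, although nothing in the model is random.

Third, we extend a square-root bound to arbitrary monotone window constraints, with a logarithmic dependence on the window length.

The inner bounds establish the existence of schedules built offline from known periods and offsets. We claim no bound on the time needed to compute them, and we do not prove that an LDF rule attains them. The outer bounds apply to all policies.

***Paper Organization.*** Section 2 gives the model and Section 3 the outer bounds. Section 4 develops a task selection rule and proves the threshold. Section 5 proves the polylogarithmic bound. Section 6 treats generalizations and Section 7 concludes. The Appendix proves two results used in Section 5.

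## 2. System Model

### 2.1 Soft Real-Time User Model

There are $n$ users. User $i$ has a period $\delta_i>0$ and an offset $o_i$, both arbitrary reals. Its $j$th task needs $\mu_i$ units of core time within its *window* $[o_i+j\delta_i,\,o_i+(j+1)\delta_i)$. For convenience $j$ ranges over all integers, so a schedule can be started at any time.

The *utilization* of user $i$ is $u_i=\mu_i/\delta_i$. We assume $u_i\le u<1$ and call $\sigma=1-u$ the *slack*. Each user has a QoS requirement $q_i\in(0,1]$. Its *spacing* is $P_i=\delta_i/q_i$, and the *load* of the system is $U=\sum_iq_iu_i$. When we discuss a single task $j$, we write $I_j$ for its window and give it the parameters of its user.

### 2.2 Computing Infrastructure

There are $m$ identical cores of unit speed. At any time a core runs at most one task, and a task uses at most one core. Preemption and migration are free.

### 2.3 Short-Term QoS Feasibility

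**Definition 2.1.** A selection of tasks is **smooth** if, for every user $i$ and every $k\ge1$, any $k$ consecutive tasks of user $i$ include more than $q_ik-1$ selected tasks. A schedule is smooth if the tasks it completes form a smooth selection. The **utilization bound** $U^*(m,u)$ is the supremum of the $\lambda$ for which every system with all $u_i\le u$ and $U\le\lambda$ has a smooth schedule on $m$ cores.

Consider the deficit $X\leftarrow[X+q_i-Y]^+$ of Du and de Veciana, started at zero and updated after each task, where $Y$ indicates completion. Smoothness says that this deficit stays below $1$. It implies every $(a,k)$-firm constraint with $a/k\le q_i$. Clearly $U^*\le m$, and $U^*$ is nonincreasing in $u$.

The basic smooth selections are the *words* of rate $q$ and phase $\phi\in[0,1)$, defined by
$$
\xi_j=\lfloor(j+1)q+\phi\rfloor-\lfloor jq+\phi\rfloor .
$$
The sum of any $k$ consecutive letters differs from $qk$ by less than $1$. If $\phi$ is uniform, then each letter equals $1$ with probability $q$.

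### 2.4 Plans

We describe schedules by rates. Give each user a *weight* $v_i\in(0,1]$. For a set $G$ of users write $V(G)=\sum_{i\in G}q_iv_i$, and write $V$ for the total over all users.

A **plan** consists of a smooth selection and, for each selected task $j$, a nonnegative step function $y_j$ supported on $I_j$ with $\int y_j\ge v_j\delta_j$. It has **stretch** $\beta$ if $y_j\le\beta v_j$ for all $j$. It has **height** $H$ if $\sum_jy_j\le H$ at all times. Plans for disjoint sets of users can be combined by adding heights and taking the larger stretch.

**Lemma 2.2.**

(a) *For the weights $v_i=u_i/u$, a plan of stretch $1/u$ and height $m/u$ gives a smooth schedule on $m$ cores.*

(b) *Suppose that, for every bounded interval, the tasks with windows inside it have a plan of stretch $\beta$ and height $H$. Then the whole system has such a plan.*

*Proof.* (a) The rates $uy_j$ are at most $1$ and sum to at most $m$. On each interval where they are constant, the wrap-around rule of McNaughton [1959] delivers the corresponding work.

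(b) Average the rates between consecutive release times of the system. This preserves stretch and height. Each task is then described by a point of a compact set, and each constraint is closed and involves finitely many tasks. A diagonal subsequence therefore converges to a plan. ∎

## 3. Outer Bounds on the Utilization

If periods are far apart, short-term constraints force users to behave independently. Whatever a slow user is doing, each faster user must be served its share in the meantime. Peaks of demand are then unavoidable.

**Theorem 3.1.** *Let $1\le a\le k$. Take $n$ users with utilization $u$, periods $k,k^2,\dots,k^n$ and $(a,k)$-firm constraints. Add users of period $1$ and total utilization $b\in[0,m]$ that must complete every task. Let all offsets be zero. If this system can be scheduled on $m$ cores, then $B\sim\mathrm{Binomial}(n,a/k)$ satisfies*
$$
\mathbb E[(B-(m-b))^+]\le\sigma\,\mathbb E[B].\tag{1}
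$$

*Proof.* On $[0,k^{n+1})$, divide the tasks of each of the $n$ users into consecutive groups of $k$. Mark exactly $a$ completed tasks in each group.

Choose a unit slot uniformly, and let its index have base-$k$ digits $t_0,\dots,t_n$. Let $x_i$ indicate that the current task of user $i$ is marked. It depends only on $t_i,\dots,t_n$. Given $t_{i+1},\dots,t_n$, it equals $1$ with probability $a/k$. So the $x_i$ are independent, and $B=\sum_ix_i$ is binomial.

Marked tasks need $u\,\mathbb E[B]$ units of work per slot on average. In each slot they receive at most $\min\{B,m-b\}$. Hence $u\,\mathbb E[B]\le\mathbb E[\min\{B,m-b\}]$, which is (1). ∎

For $0<\lambda\le\tau$ define
$$
\Phi(\tau,\lambda)=\tau\ln(\tau/\lambda)-\tau+\lambda .
$$
This function is homogeneous of degree one and decreasing in $\lambda$. It lies between $(\tau-\lambda)^2/(2\tau)$ and $(\tau-\lambda)^2/\lambda$.

**Corollary 3.2.**

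(a) *If $m\ge(6\sigma)^{-2}$, then $m-U^*\ge u/(200\sigma)$.*

(b) *If $m\ge10$ and $\lambda<m$ satisfies $\Phi(m,\lambda)=\ln(1/\sigma)-2\ln m$, then $U^*\le\lambda$.*

*Proof.* (a) First let $\sigma\le1/6$. Take $(a,k)=(1,2)$, $n=\lfloor(6\sigma)^{-2}\rfloor$ and $b=m-n/2-\sqrt n/20\ge0$. The variable $2B-n$ has second moment $n$ and fourth moment at most $3n^2$. Hölder's inequality gives $\mathbb E|2B-n|\ge\sqrt{n/3}$. By symmetry, the left side of (1) is at least
$$
\Big(\frac1{4\sqrt3}-\frac1{20}\Big)\sqrt n>\frac{\sqrt n}{12}\ge\frac{\sigma n}2 .
$$
So the system is infeasible. Its load is at most $m-\sqrt n/20\le m-1/(200\sigma)$.

For $\sigma>1/6$ it suffices to show $m-U^*\ge u/2$. Take $r=\lfloor m/u\rfloor+1$ users with a common period and offset. Give them utilization slightly above $m/r$ and requirement slightly above $(r-1)/r$. At most $r-1$ tasks fit in a period, so the system is infeasible. Its load is arbitrarily close to $m-m/r\le m-u/2$.

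(b) Take $a=1$, $b=0$ and $n=\lfloor\lambda k\rfloor$, and let $k\to\infty$. The load is at most $\lambda$. Using $m!\le e\sqrt m\,(m/e)^m$, we get
$$
\Pr(B=m+1)\to\frac{e^{-\lambda}\lambda^{m+1}}{(m+1)!}\ge\frac{\lambda e^{-\Phi(m,\lambda)}}{e\sqrt m\,(m+1)}=\frac{\sigma\lambda m^2}{e\sqrt m\,(m+1)}>\sigma\lambda .
$$
So (1) fails for large $k$. ∎

These examples impose only one firm constraint per user. Thus all our estimates of $U^*$ also hold for the utilization bound of $(a_i,k_i)$-firm systems with $q_i=a_i/k_i$. Moreover, (1) depends only on $a/k$, so lengthening all constraints by a fixed factor does not remove the obstruction. Some slack is essential: when $\sigma=0$, inequality (1) forces $n\le m$ however small the load is.

## 4. Potential-Based Task Selection

### 4.1 An Inner Bound

We treat users one at a time, in order of increasing spacing. Each user follows a word and occasionally changes its phase. It chooses phases that avoid the peaks of earlier users and keep an exponential potential small. Its tasks pause during the remaining peaks.

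Errors must not accumulate over an unbounded number of users and time scales. To prevent this, we measure the potential against slowly varying functions and change phase only where the potential is small.

Given a selection, let $x_i(t)$ indicate that the current task of user $i$ is selected. The *nominal load* is $\Lambda=\sum_iv_ix_i$.

**Theorem 4.1.** *Let $R\ge10$ be an integer, $\eta\in(0,1)$, $\theta,\tau>0$ and $V'\ge(1+6/R)V$. Put $Z=\exp(V'(e^\theta-1))$ and suppose that*
$$
Ze^{-\theta\tau}\le\eta/(30R^4).\tag{2}
$$
*Then there is a plan of stretch $1/(1-\eta)$ whose total rate is at most $\min\{\Lambda,\tau+1\}/(1-\eta)$. For every bounded interval $J$, it satisfies*
$$
\int_Je^{\theta\Lambda}\le Z\big(|J|+16R^3\max_iP_i\big).\tag{3}
$$

*Proof.* Put $\epsilon=1/R$ and $L_i=8R^3P_i$. Number the users so that $L_1\le\dots\le L_n$, and define
$$
\Lambda_i=\sum_{l\le i}v_lx_l,\qquad Z_i=\exp\Big((1+6\epsilon)(e^\theta-1)\sum_{l\le i}q_lv_l\Big)\le Z .
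$$
We choose $x_1,x_2,\dots$ in turn so that
$$
\int e^{\theta\Lambda_i}\omega\le Z_i\int\omega=Z_i(|J|+2L)\tag{4}
$$
for every function $\omega(t)=e^{-\mathrm{dist}(t,J)/L}$, where $J$ is a bounded interval and $L\ge L_i$. For $i=0$ this holds for all $L>0$. For $i=n$ it gives (3).

Consider user $i$. Write $g=e^{\theta\Lambda_{i-1}}$, $q=q_i$ and $q'=\min\{1,(1+\epsilon)q\}$.

*Segments.* Divide the user's tasks into *frames* of $F=\lceil3R/q\rceil$ consecutive tasks. Divide the frames into consecutive groups of $R$. In each group, choose a frame with the smallest integral of $g$ and call it the *joint*. A *segment* runs from one joint to the next and includes both.

Joints lie in two segments and other frames in one. Any two consecutive frames lie in a common segment. A segment or group lasts at most $2RF\delta_i\le\epsilon L_i$, so $\omega$ varies on it by a factor of at most $e^\epsilon$.

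*Choice of phases.* Call a task *bad* if $\Lambda_{i-1}>\tau$ on more than an $\eta$ fraction of its window. Suppose a segment $S$ contains $\nu$ bad tasks. Applying (4) for $i-1$ with $J=S$ and $L=L_i$ gives
$$
\nu\eta\delta_ie^{\theta\tau}\le\int_Sg\le3ZL_i .
$$
By (2), $\nu\le0.8\epsilon/q$, so $q'\nu\le\epsilon$.

Hence a word of rate $q'$ with uniform phase selects no bad task of $S$ with probability at least $1-\epsilon$. The integral of $g$ over the windows it selects in $S$ has mean $q'\int_Sg$. So some phase selects no bad task of $S$ and has integral at most $\frac{q'}{1-\epsilon}\int_Sg$. Fix such a phase for each segment. Select a task if some segment containing it selects it.

*Smoothness.* If $q'=1$, all tasks are selected. Suppose $q'=(1+\epsilon)q$. A run of $k\le F$ tasks lies in one segment, so it has more than $q'k-1$ selected tasks. A run of $k>F$ tasks meets at most $3k/F$ frames, so it has more than $q'k-3k/F\ge qk$ selected tasks.

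*The potential.* By the choice of joints, their union carries at most an $\epsilon e^\epsilon$ fraction of $\int g\omega$. Summing over segments and using $\epsilon\le0.1$,
$$
\int x_ig\omega\le\frac{e^\epsilon(1+\epsilon e^\epsilon)}{1-\epsilon}\,q'\int g\omega\le(1+4\epsilon)q'\int g\omega\le(1+6\epsilon)q\int g\omega .
$$
Since $e^{\theta\Lambda_i}\le g\,(1+v_i(e^\theta-1)x_i)$, inequality (4) follows for $i$.

*Rates.* Run a selected task of user $i$ at rate $v_i/(1-\eta)$ whenever $\Lambda_{i-1}\le\tau$, and pause it otherwise. The task is not bad, so it receives enough work. At any time, let $i$ be the last user that is running. The total rate is at most $\Lambda_i/(1-\eta)$, and $\Lambda_i\le\min\{\Lambda,\tau+1\}$. ∎

**Corollary 4.2.** *For $0<\eta\le1/2$ there is a plan of stretch $1/(1-\eta)$ and height $V+O(\sqrt{V\ell}+\ell)$, where $\ell=\ln((V+2)/\eta)$.*

*Proof.* Apply the theorem with $R=\lceil V\rceil+10$, $V'=V+6$ and $\eta'=\min\{\eta,1/R\}$ in place of $\eta$. Put $\ell'=\ln(30R^4/\eta')=O(\ell)$, $\tau=V'+\sqrt{2V'\ell'}+2\ell'$ and $\theta=\ln(\tau/V')$. Then $Ze^{-\theta\tau}=e^{-\Phi(\tau,V')}$ and $\Phi(\tau,V')\ge(\tau-V')^2/(2\tau)\ge\ell'$. So (2) holds, and the height is at most $(\tau+1)(1+2/R)$. ∎

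### 4.2 Resource Requirements under Tight Deadlines

When the slack is very small, the inner and outer bounds agree to first order.

**Theorem 4.3.** *For every $c>0$ there is an $m_0$ such that, if $m\ge m_0$ and $\ln(1/\sigma)\le cm$, then*
$$
\ln(1/\sigma)-2\ln m\le\Phi(m,U^*)\le\ln(1/\sigma)+7\ln m .
$$

*Proof.* The left inequality follows from Corollary 3.2(b) if its left side is positive, and it is trivial otherwise.

For the right inequality, monotonicity in $u$ lets us assume $u\ge1/2$ and prove the bound with $6\ln m$. Let $\lambda<m$ solve $\Phi(m,\lambda)=\ln(1/\sigma)+6\ln m$. Then $\lambda/m$ is bounded below in terms of $c$, and $m-\lambda\ge\sqrt{6\lambda\ln m}\to\infty$.

Given a system with $U\le\lambda$, take $v_i=u_i/u$ and
$$
R=2m,\quad\eta=\min\{\sigma,1/R\},\quad V'=\lambda/u+6,\quad\tau=m/u-2,\quad\theta=\ln(\tau/V').
$$
For large $m$ we have $\theta>0$. The partial derivatives of $\Phi$ are $O_c(1)$ in this range, so
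$$
\Phi(\tau,V')\ge\Phi(m,\lambda)/u-O_c(1)\ge\ln(30R^5/\sigma)\ge\ln(30R^4/\eta).
$$
Thus (2) holds. The plan has stretch $1/(1-\eta)\le1/u$ and height $(\tau+1)/(1-\eta)\le m/u$. By Lemma 2.2(a), $U^*\ge\lambda$. ∎

As $m\to\infty$, the theorem and monotonicity in $u$ give the following.

- $U^*/m\to1$ if and only if $\ln(1/\sigma)=o(m)$.
- If $\ln(1/\sigma)/m\to s\in(0,\infty)$, then $U^*/m$ tends to the root $x\in(0,1)$ of $x-1-\ln x=s$.
- If $\ln m\ll\ln(1/\sigma)\ll m$, then $m-U^*=(1+o(1))\sqrt{2m\ln(1/\sigma)}$.

## 5. Using Slack to Absorb Fluctuations

Corollary 4.2 sets aside roughly $\sqrt m$ cores for fluctuations. When the slack is moderate, almost all of them can be saved.

**Theorem 5.1.** *There is an absolute constant $C$ such that, for all $m\ge1$ and $u=1-\sigma\in(0,1)$,*
$$
U^*(m,u)\ge m-C\,\frac u\sigma\,\ln^5\frac{2m}u .
$$

Any requirement vector that is feasible in the long run has $U\le m$. So smooth schedules achieve the efficiency ratio $1-O(u\ln^5(2m/u)/(\sigma m))$. For comparison, Du and de Veciana guarantee $1-u/m$ over super periods.

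The intuition is that a long task can speed up and slow down so as to cancel the fluctuations of much shorter tasks. A set of long-period users can carry an equally large set of short-period users in this way, at little cost. Logarithmically many such steps cover everyone. The users whose periods lie between two steps are balanced among themselves by iterated rounding.

Since $e^\sigma\le1/u$, Lemma 2.2(a) reduces the theorem to finding
$$
\text{a plan of stretch }e^\sigma\text{ and height }V+O(\sigma^{-1}\ln^5(V+2)).\tag{5}
$$

Put $N=\lceil V\rceil+N_0$, where $N_0$ is a sufficiently large absolute integer constant. If $\sigma<1/N$, then Corollary 4.2 with $\eta=\sigma/2$ gives (5), because $V$ and $\ell$ are both $O(1/\sigma)$. **For the rest of this section and in the Appendix, assume $\sigma\ge1/N$.** Implied constants in bounds expressed through $N$ are absolute and do not depend on $N_0$. A *$D$-cell* is an interval $[lD,(l+1)D)$ with $l\in\mathbb Z$.

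### 5.1 Users with Comparable Periods

**Proposition 5.2.** *If all periods in $G$ lie in an interval $[\delta,2\delta)$, then $G$ has a plan of stretch $e^{\sigma/2}$ and height $V(G)+O(\sigma^{-1}\ln^3N)$.*

The proof is in Appendix A.3. We cannot simply apply this result to every such class, because the number of classes is unbounded.

### 5.2 Users with Separated Periods

The next lemma confines the demand of any set of users to a narrow band whose mean is close to their load. It is proved in Appendix A.4.

**Lemma 5.3.** *Let all periods in $G$ be at most $\delta$, and let $10\ln N\le h\le N$. Then $G$ has a plan of stretch $e^{\sigma/2}$ whose total rate is bounded by a step function $\Psi$ with two properties:*

- $\sup\Psi-\inf\Psi\le10h$;
- *the mean of $\Psi$ on each $N^9\delta$-cell is at most $V(G)+O(1+V(G)\ln N/h)$.*

Put $s=\sigma/(12\ln N)$ and $Q=200\ln N/s=O(\sigma^{-1}\ln^2N)$.

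**Lemma 5.4.** *Let the periods in $G$ be at most $\delta$ and those in $A$ at least $N^{12}\delta$, and let $V(A)\ge\max\{V(G),Q\}$. Suppose $A$ has a plan of stretch $\beta\in[e^{\sigma/2},3]$ and height $H\in[V(A),N^2]$. Then $A\cup G$ has a plan of stretch $\beta e^{2s}$ and height $H+V(G)+O(Q)$.*

*Proof.* Apply Lemma 5.3 with $h=sV(A)/20$. On each $N^9\delta$-cell, the mean $\bar\Psi$ of $\Psi$ is at most $V(G)+O(Q)$, and $|\Psi-\bar\Psi|\le10h\le sH/2$.

First we make the plan for $A$ constant on cells. Replace the rate of each task by its mean on each cell inside its window, and by zero on the at most two cells that overlap the window only partly. Task $j$ loses at most $6N^{-3}v_j\delta_j$ units of work. Multiplying all rates by $1+N^{-2}$ restores this work and leaves the height at most $H+1$.

Consider a cell, and let $Y$ be the total rate of $A$ on it. If $Y\le H/2$, change nothing. The combined rate is then at most $H/2+\Psi\le H+\bar\Psi$.

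If $Y>H/2$, multiply every rate of $A$ on the cell by
$$
1-\frac{\Psi(t)-\bar\Psi}{Y}\in[1-s,1+s].
$$
This factor has mean $1$ on the cell, so each task receives the same work. The combined rate is at most $Y+\bar\Psi\le H+1+\bar\Psi$.

Finally, $N^{-2}\le s$, so the stretch is at most $\beta(1+N^{-2})(1+s)\le\beta e^{2s}$. ∎

### 5.3 Proof of Theorem 5.1

List the users by decreasing period. Let $A$ be the shortest initial part of the list with $V(A)\ge Q$, or the whole list if there is none. Corollary 4.2 with $\eta=1/(4N)$ gives it a plan of stretch $e^{\sigma/2}$ and height $V(A)+O(Q)$.

While users remain, perform the following round. Let $\delta$ be $N^{-12}$ times the smallest period in $A$.

1. Let $M$ consist of the remaining users with periods above $\delta$. They fall into $O(\ln N)$ classes to which Proposition 5.2 applies. So $M$ has a plan of stretch $e^{\sigma/2}$ and height $V(M)+O(\sigma^{-1}\ln^4N)$.
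2. Let $G$ be the longest run of users directly after $A\cup M$ with $V(G)\le V(A)$. Join $G$ to $A$ by Lemma 5.4.
3. Combine the result with the plan for $M$, and replace $A$ by $A\cup M\cup G$.

In each round but the last, $V(G)>V(A)-1\ge V(A)/2$. So there are at most $1+\log_{3/2}N\le3\ln N$ rounds.

The stretch therefore never exceeds $\exp(\sigma/2+6s\ln N)=e^\sigma\le3$. The height never exceeds $V(A)+O(\sigma^{-1}\ln^5N)$, which is at most $N^2$ because $\sigma\ge1/N$ and $N_0$ is large. Thus Lemma 5.4 applies in every round, and the final plan satisfies (5). ∎

## 6. Generalizations

### 6.1 Arbitrary Window Constraints

Suppose user $i$ specifies a nonempty set of allowed patterns in $\{0,1\}^{k_i}$, closed under changing a miss into a completion. Every $k_i$ consecutive outcomes must form an allowed pattern. This covers the constraints of Bernat et al. [2001] and their conjunctions.

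Let $q_i$ be the least long-run completion fraction that the constraint permits, and discard users with $q_i=0$. A periodic sequence attains $q_i$: take a minimum mean cycle in the graph of overlapping allowed patterns. The condition $m\ge U$ is still necessary.

**Corollary 6.1.** *If all $u_i\le u=1-\sigma<1$, these constraints can be met whenever $m\ge U+C(\sqrt{uU\ell}+u\ell)$. Here $C$ is absolute and $\ell=\ln((U/u+2)\max_ik_i/\sigma)$.*

*Proof.* In the proof of Theorem 4.1, replace the words by uniform shifts of that periodic sequence. Take $q'=q_i$, $F=k_i$ and $L_i=2R^2k_i\delta_i$. Any $k_i$ consecutive tasks lie in one segment, so the constraint holds. A segment has at most $6R^2k_iZe^{-\theta\tau}/\eta$ bad tasks. This is less than $1$ once the right side of (2) is divided by $\max_ik_i$. The potential and rate arguments are unchanged. Conclude as in Corollary 4.2 with $\eta=\min\{\sigma,1/2\}$. ∎

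### 6.2 Different Speeds and Variable Workloads

Suppose the slowest core has speed $1$, utilizations are measured on it, and the speeds sum to $S$. Rates that are at most $1$ and sum to at most $S$ can be realized on these cores [Funk et al. 2001]. So Theorem 5.1 holds with $m$ replaced by $S$.

Our schedules are fixed tables. They remain valid, and are non-clairvoyant, when $\mu_i$ is only an upper bound on a random workload. The load must then be computed from those upper bounds.

## 7. Conclusion

For periodic tasks with deterministic workloads and fixed positive slack, keeping every deficit below one costs only polylogarithmically many cores beyond the average load. The cost grows as the slack shrinks. It becomes a constant fraction of the system exactly when the slack is exponentially small in the number of cores.

Two questions remain open. One is whether the logarithmic factor in Theorem 5.1 can be removed. The other is whether a simple deficit-driven policy can approach these bounds.

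## Appendix

### A.1 Light Users and Sparse Users

**Lemma A.1.** *Any set $G$ with weights at most $N^{-2}$ and $V(G)\le2N$ has a plan of stretch $e^{\sigma/2}$ and height $V(G)+O(1)$.*

*Proof.* Apply Corollary 4.2 to the weights $N^2v_i$ with $\eta=1/(4N)$, and divide the rates by $N^2$. The excess height is $O(N^{-2}\sqrt{N^3\ln N})=O(1)$. ∎

Call user $i$ *$D$-sparse* if $\delta_i\le D/N^2$ and $P_i\ge ND$.

**Lemma A.2.** *Let $G$ consist of $D$-sparse users. Each $D$-cell can be given a set of users, its* visitors, *with two properties:*

- *the sum of $v_i\delta_i$ over the visitors of a cell is at most $(V(G)+O(1))D$;*
- *selecting, for each cell and each of its visitors, any one task with window inside the cell gives a smooth selection.*

*Proof.* Put $k_i=\lfloor P_i/D\rfloor-1$. Replace user $i$ by a virtual user whose windows are the cells, with weight $v_i\delta_i/D\le N^{-2}$ and requirement $1/k_i$. The virtual users have total at most $V(G)N/(N-2)=V(G)+O(1)$. Apply Lemma A.1, and let the visitors of a cell be the virtual users selected there. Integrating the rates over the cell gives the first property.

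Consecutive visits of user $i$ are at most $k_i$ cells apart. So consecutive selected tasks are released less than $(k_i+1)D\le P_i$ apart, and their indices differ by less than $1/q_i$. If a run of $k$ tasks contains $c$ selected ones, then $k+1<(c+1)/q_i$. Hence $c>q_ik-1$. ∎

### A.2 A Few Equations Certify Feasibility

For tasks with periods in $[1,2)$, say that a task has *type* $p\in\mathbb Z$ if it is released in $[p/2,(p+1)/2)$.

**Lemma A.3.** *Consider finitely many such tasks, and numbers $z_j^0\in[0,1]$ with $\sum_jv_jz^0_j\mathbf 1_{I_j}\le H\le2N$. For each type there are at most $K=O(\sigma^{-1}\ln N)$ linear equations in the variables $z_j$ of that type, satisfied by $z^0$, with the following property. If numbers $z_j\in[0,1]$ satisfy all the equations, then the tasks with $z_j=1$ can be served with stretch $e^{\sigma/2}$ and height $H+60$.*

*Proof.* Put $\alpha=\sigma/10$ and fix a type $p$. Its windows all contain the *center* $[(p+1)/2,\,p/2+1)$ and lie in the *hull* $[p/2,\,p/2+5/2)$. Summing over this type only, let
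$$
f=\sum_jv_jz_j^0\mathbf 1_{I_j},\qquad g=\sum_jv_jz_j\mathbf 1_{I_j}.
$$

Order the tasks by increasing release time, and let $\pi_c$ be the sum of $v_jz_j^0$ over the first $c$ tasks. Start with the checkpoint $c=0$. The next checkpoint is the first $c'$ with $\pi_{c'}\ge(1+\alpha)\pi_c+1$, or the last index if there is none. Then $\pi_{c'}\le(1+\alpha)\pi_c+2$. The full sum is at most $H$, so there are $O(\alpha^{-1}\ln N)$ checkpoints.

Require that $z$ have the same weighted prefix sums as $z^0$ at the checkpoints. Do the same for the order of decreasing deadlines. Finally, require $\int g=\int f$.

At any time, the tasks whose windows contain that time form a prefix in one of the two orders. Hence $f\le(1+\alpha)g+2$ and $g\le(1+\alpha)f+2$. Let $\rho(t)$ be the point of $[1-\alpha,1+\alpha]$ nearest to $f(t)/g(t)$, with $\rho=1$ where $g=0$. Then $|\rho g-f|\le2$.

Put $d_j=\int_{I_j}(1-\rho)$, so that $|d_j|\le2\alpha$. On $I_j$, give task $j$ the rate
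$$
v_jz_j\,(\rho+2d_j\mathbf 1_{\rm center}).
$$
This rate integrates to $v_jz_j\delta_j$. It is nonnegative and at most $(1+5\alpha)v_j\le e^{\sigma/2}v_j$. Moreover,
$$
\sum_jv_jz_jd_j=\int(g-\rho g)=\int(f-\rho g)\le5 .
$$
So the total rate of the type is at most $f+12$ on its hull and zero elsewhere. Each time lies in five hulls, which gives the height. ∎

We also use the following *vertex principle*. Suppose finitely many objects each carry a probability distribution on finitely many options, subject to linear equations. Call an object *fractional* if its distribution is not a point mass. At a vertex of this polytope, a family of fractional objects is no larger than the number of equations that involve it.

Indeed, each fractional object can shift mass in either direction between two of its options. If there were more objects than equations, a nonzero combination of these shifts would preserve all equations, which is impossible at a vertex.

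### A.3 Proof of Proposition 5.2

Rescale time so that $\delta=1$. We split $G$ into four parts and combine their plans.

Users of weight at most $N^{-2}$ are handled by Lemma A.1. Of the others, those with $q_i>1-1/N$ run every task at the constant rate $v_i$. Their excess height is $\sum(1-q_i)v_i=O(1)$.

**Sparse users.** The remaining users with $P_i\ge2N^3$ form a set $G'$ that is $D$-sparse for $D=2N^2$. Apply Lemma A.2 and consider one cell. Visitor $i$ has at least $(D-4)/\delta_i$ tasks inside the cell. Give it the uniform distribution on these, and let $z^0_j$ be the probability of task $j$. Lemma A.3 applies with
$$
H=(V(G')+O(1))\,\frac D{D-4}=V(G')+O(1).
$$

Move to a vertex of the polytope defined by its at most $2DK$ equations. Visitors that are not fractional are served by Lemma A.3. Distribute the at most $2DK$ fractional visitors evenly among the $D-3$ integer times of the cell at distance at least $2$ from both ends. Each selects the task whose window contains its time and runs it at constant rate. This adds $O(K)$ to the height.

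**The remaining users.** These have $q_iv_i>1/(2N^5)$, so there are at most $T_0=2N^6$ of them. By Lemma 2.2(b) we may work on a bounded interval.

*Step 1: reserves.* Put $\kappa_i=1/(1-q_i)\in(1,N]$. The *level* of user $i$ is the power of two $\kappa$ with $\kappa\le\kappa_i<2\kappa$. Let $\Gamma=\lceil C_1K\ln N\rceil$, where the constant $C_1$ is chosen in Step 4.

At each level, *reserve* the $\Gamma\kappa$ users of largest weight, or all users if there are fewer. For now, reserved users run every task at the constant rate $v_i$. Since $1-q_i\le1/\kappa$, their excess height is at most $\Gamma$ per level. In total it is $O(K\ln^2N)$.

*Step 2: rounding.* Number the unreserved users $1,2,\dots$. Cut the task sequence of user $i$ before each task whose window contains an integer congruent to $i$ modulo $T_0$. Call the pieces *blocks*. A cut is located at the release time of the task that follows it. Initially each block has at most $T=T_0+2$ tasks, and each $1$-cell contains $O(1)$ cuts.

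The options of a block of user $i$ are the restrictions to it of the words of rate $q_i$. Start with uniform phases, and let $z_j$ be the probability that task $j$ is selected. Initially $z_j=q_i$. Impose the equations that Lemma A.3 gives for this starting point.

In each round, keep the non-fractional blocks fixed and move to a vertex. By the vertex principle,
$$
\text{an interval of length }x\text{ contains }O(K(x+1))\text{ fractional blocks.}\tag{6}
$$
If $T\le12$, stop. Otherwise, cut each fractional block with more than $3T/4$ tasks after its $c$th task, for some $c\in[T/4,3T/4]$. The two parts inherit the marginal distributions, so $z$ is unchanged. Then replace $T$ by $3T/4$. Every fractional block again has at most $T$ tasks.

The cuts of a round are chosen one at a time. A block has at least $T/3$ candidate locations, and they lie in distinct $1$-cells. By (6), only $O(KT)$ cuts of this round can fall in those cells. Choose the cell that has received the fewest so far. Then each $1$-cell receives $O(K)$ cuts per round. There are $O(\ln N)$ rounds, so finally
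$$
\text{each }1\text{-cell contains }O(K\ln N)\text{ cuts.}\tag{7}
$$

In the non-fractional blocks, select the tasks with $z_j=1$ and serve them by Lemma A.3. In the fractional blocks, select all tasks and run them at constant rate. These blocks have at most $12$ tasks, so by (6) they add $O(K)$ to the height.

*Step 3: repairs.* In each non-fractional block that follows a cut, also select the first task with $z_j=0$, if there is one. Call it a *repair task*.

The selection is now smooth. To see this, split a run of tasks at the cuts. The first piece, of length $k$ say, has more than $q_ik-1$ selected tasks. Each later piece begins a block, so it is either fully selected or contains the repair task. If its length is $k'$, it therefore has at least $q_ik'$ selected tasks.

A word of rate $q_i$ has a zero among any $\lceil\kappa_i\rceil$ consecutive letters. So a repair task of level $\kappa$ is released within time $4\kappa$ of its cut. By (7), only $O(\kappa K\ln N)$ repair tasks of that level are released within distance $10\kappa$ of any given time.

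*Step 4: paying for repairs.* A level with a repair task has $\Gamma\kappa$ reserved users. Take $C_1$ large enough. We can then greedily assign four distinct reserved users of the same level to each repair task, so that repair tasks released within $10\kappa$ of each other share no user.

Any two users can cover a given interval $[t,t+1)$ with one window each. Let $b_1\le b_2$ be their first release times after $t$. Take the second user's window ending at $b_2$ and the first user's window starting at $b_1$.

For a repair task released at $r$, cover $[r,r+2)$ in this way with one task from each of its four users, and drop those four tasks. Reserved users have at least the weight of the repair task. So the repair task can run at constant rate in the freed capacity.

The dropped tasks are released in $[r-2,r+3]$. Hence two drops of the same reserved user are released more than $10\kappa-5\ge5\kappa$ apart, and their indices differ by more than $\kappa_i$. If $k$ consecutive tasks of that user contain $c$ drops, then $(c-1)\kappa_i\le k-1$. This gives $k-c>q_ik-1$, so the reserved users remain smooth.

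The total excess height is $O(K\ln^2N)=O(\sigma^{-1}\ln^3N)$. ∎

### A.4 Proof of Lemma 5.3

Put $D=N^2\delta$, and split $G$ into its $D$-sparse users and the rest. It suffices to prove the lemma for each part $G'$ with $5h$ in place of $10h$. For a sufficiently large absolute constant $C_2$, set
$$
\theta=\frac{10\ln N}h\le1,\qquad\eta=N^{-2},\qquad V'=V(G')+C_2,
$$
$$
Z=e^{V'(e^\theta-1)},\qquad W=\frac{\ln Z}\theta,\qquad\tau=W+h.
$$
Then $W\le(1+\theta)V'$ and $Ze^{-\theta\tau}=N^{-10}$.

We claim that $G'$ has a plan of stretch $1/(1-\eta)\le e^{\sigma/2}$ and total rate at most $\min\{\Lambda,\tau+1\}/(1-\eta)$ such that
$$
\text{the mean of }e^{\theta\Lambda}\text{ on each }N^9\delta\text{-cell is at most }Z(1+16N^{-3}).\tag{8}
$$

Users that are not sparse have $P_i<N^3\delta$. For them the claim is Theorem 4.1 with $R=N$.

For the sparse users, apply Lemma A.2 and place the visitors of each $D$-cell one at a time. Let $g$ be the exponential of $\theta$ times the nominal load placed so far. Suppose inductively that the mean of $g$ on the cell is at most $Z$.

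The next visitor $i$ has at least $(1-2N^{-2})D/\delta_i$ tasks inside the cell. Define bad tasks as in Theorem 4.1. There are at most $Ze^{-\theta\tau}D/(\eta\delta_i)=N^{-8}D/\delta_i$ of them. So some task $j$ that is not bad satisfies
$$
\int_{I_j}g\le\Big(1+\frac2N\Big)\frac{\delta_i}D\int_{\rm cell}g .
$$
Select it. The mean of $g$ grows by a factor of at most $\exp((1+2/N)(e^\theta-1)v_i\delta_i/D)$. By Lemma A.2 and the choice of $C_2$, the product of these factors is at most $Z$, which completes the induction.

Assign rates as in Theorem 4.1, using the order of placement. Each $N^9\delta$-cell is a union of $D$-cells, so the claim follows.

In both cases, define
$$
\Psi=\frac{\min\{\max\{\Lambda,\,W-h\},\ \tau+1\}}{1-\eta}.
$$
This function bounds the total rate, and it varies by at most $(2h+1)/(1-\eta)\le5h$. By Jensen's inequality and (8), the mean of $\max\{\Lambda,W-h\}$ on an $N^9\delta$-cell is at most
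$$
\theta^{-1}\ln\big(Z(1+16N^{-3})+ZN^{-10}\big)\le W+1,
$$
because $\theta^{-1}\le N$. Since $W=O(N)$, the mean of $\Psi$ is at most $W+O(1)\le V(G')+O(1+V(G')\ln N/h)$. ∎
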